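# Two-Round Sampling of Regular Input–Output Pairs with Revision: A Proof by Carry Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion language models (DLMs) with revision may overwrite tokens that they have already produced. Zhang et al. (2026) proved that, with $\mathsf{AC}^0$ computation per round, such a model exactly samples a uniform word together with its membership bit in any fixed binary regular language $L$. It needs two rounds and no chain-of-thought (CoT) positions. Their proof builds a hidden automaton, shows that its transition monoid is aperiodic, and invokes the theorem that aperiodic automata can be evaluated in $\mathsf{AC}^0$. We give a short proof without these three steps. We arrange the input blocks on a circle, sorted by the state they lead to, and rotate the circle slightly. Once the automaton has left its transient states, the only long-range dependence is one bit, which behaves like the carry in binary addition. The only external result used is the textbook convergence theorem for finite Markov chains. On words of length $n$, the circuit has $O_L(n^3)$ gates and a depth bound independent of $L$.

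## 1 Introduction

A DLM generates a sequence in rounds, decoding many positions in each. Revision lets it decode a position more than once. One way to measure the value of revision is to count the rounds needed to sample a given distribution when each round is a constant-depth computation.

For a language $L\subseteq\{0,1\}^*$ with membership function $f_L$, consider

$$\mathrm{Pair}_{L,n}:=\mathrm{Law}\big(X,f_L(X)\big),\qquad X\sim\mathrm{Unif}(\{0,1\}^n).$$

Jiang et al. (2026) showed that two rounds with revision suffice for parity. The main theorem of Zhang et al. (2026, Theorem 3.1) extends this to every binary regular language. The difficulty is to sample the run of a finite automaton in $\mathsf{AC}^0$, with no error and from only $n$ fair bits, although $\mathsf{AC}^0$ generally cannot compute the run on a given word.

We give a simpler proof of this theorem at full strength (Theorem 3.1), including the statement about complete runs (Proposition 3.2). As in the original proof, we cut the seed into blocks and decode each block by a permutation that depends on the past. Our contribution is the choice of permutations. In a recurrent class, each seed block determines the next state up to a carry of $0$ or $1$. An incoming carry rotates the seed forward, far enough to outweigh the differences between states. It can therefore create an outgoing carry but never destroy one, and the usual formula for addition computes all carries at once.

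Table 1 compares this argument with that of Zhang et al., which is the only earlier proof we know.

**Table 1: The two proofs of the two-round theorem.**

| Step | Zhang et al. (2026) | This paper |
|---|---|---|
| Block length | Markov chain convergence | Same |
| Recurrent states | Split transition counts between two copies of each state, with rounded row-dependent weights | Rotate a sorted list by $\varepsilon$ or $3\varepsilon$ |
| Transient states | Disjoint seed sets | Same idea, by rotation |
| Property checked | Order compatibility, then aperiodicity of the monoid | One bit is updated monotonically |
| Parallel evaluation | Theorem of Barrington et al. (1992) | One OR of ANDs |
| Circuit bounds | Depth and size exponent may depend on $L$ | Absolute depth bound, $O_L(n^3)$ gates |

The whole proof is in Section 3. To make the separation self-contained, Section 4 adds the companion result of Zhang et al. for models without revision: with constantly many CoT positions, every binary regular $L\notin\mathsf{AC}^0$ has worst-length round complexity $\Theta(\log n/\log\log n)$. We do not revisit their results on growing CoT budgets or approximate sampling.

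## 2 Preliminaries

We recall the model of Zhang et al. (2026) and state the one fact that Section 3 uses.

### 2.1 DLM sampling model

**Circuits.** Circuits have NOT gates and unbounded-fan-in AND and OR gates. A family is in $\mathsf{AC}^0$ if it has polynomial size and constant depth. A **lookup** is a function of $O(\log n)$ bits, computed from its truth table in disjunctive normal form. Its depth is an absolute constant. Its size is polynomial, and is constant if it reads $O(1)$ bits.

**Decoding.** A DLM holds a sequence over $\{0,1,\mathtt M\}$, initially filled with the mask $\mathtt M$. In each round, a deterministic **policy** reads the sequence and selects some positions. At each selected position, a **predictor** reads the same sequence and writes a bit, using $O(\log n)$ fresh fair bits of its own. The policy and predictors are $\mathsf{AC}^0$ circuits and are not told the round number.

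A model **with revision** may select any position, while a model **without revision** may select only masks. No mask may remain after the last round. A fixed set of **CoT positions** is then discarded, and the rest is the output. All sampling in this paper is exact.

**Round complexity.** A family that uses $D_n$ rounds at length $n$ has **worst-length round complexity** $\max_{m\le n}D_m$.

### 2.2 DFA runs and their Markov chains

Let $\mathcal A$ be a deterministic finite automaton (DFA) over $\{0,1\}$ with states $Q$, start state $q_0$ and transition function $\delta$. Write $\delta^*(q,w)$ for the state reached from $q$ on the word $w$. The **run** on $x\in\{0,1\}^n$ consists of $x$ and the states $\delta^*(q_0,x_1\cdots x_i)$ for $0\le i\le n$.

On fair bits, $\mathcal A$ is a Markov chain with some transition matrix $P$. Thus $P^b(q,S)$ is the fraction of words of length $b$ that lead from $q$ into $S$.

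**Fact 2.1** (Feller, 1968, Chapter XV; Levin & Peres, 2017, Theorem 4.9)**.** *There are an integer $d\ge1$, a partition of $Q$ into a possibly empty set $T$ and nonempty sets called classes, and positive numbers $\pi(r)$ for $r\notin T$, such that the following hold as $b\to\infty$ through multiples of $d$.*

1. *For $q\in T$, we have $P^b(q,T)\to0$.*
2. *For $q,r$ in the same class $R$, we have $P^b(q,R)=1$ and $P^b(q,r)\to\pi(r)$.*

States in $T$ are **transient**, and the others are **recurrent**. The classes are the cyclic subclasses of the closed communicating classes, and $d$ is a common multiple of their periods.

## 3 Two-Round Sampling with Revision

**Theorem 3.1.** *Let $L$ be any binary regular language. Some DLM family with revision samples $\mathrm{Pair}_{L,n}$ exactly for every $n\ge1$, in two rounds and with no CoT positions.*

The theorem reduces to the following statement about circuits.

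**Proposition 3.2.** *For every DFA $\mathcal A$ over $\{0,1\}$ and every $n\ge1$, some circuit maps exactly $n$ fair bits to the run of $\mathcal A$ on a uniform word of length $n$. It has $O_{\mathcal A}(n^3)$ gates, and its depth is bounded by an absolute constant.*

We first describe the sampler sequentially and then evaluate it in parallel.

### 3.1 Sampling by rotation

**Constants.** Name the transient states $t_0,\dots,t_{|T|-1}$. In a class of size $k$, name the states by the residues $0,\dots,k-1$ modulo $k$. We suppress the class from the notation. For a state $q$ of the class and $0\le i\le k$, define the cut points

$$\theta(i):=\sum_{r<i}\pi(r),\qquad \theta_q(i):=\sum_{r<i}P^b(q,r).$$

Extend them by $\theta(i+k)=\theta(i)+1$ and $\theta_q(i+k)=\theta_q(i)+1$.

Choose $\varepsilon=2^{-s}$, with $s$ a positive integer, so that $|T|\varepsilon\le1$ and $4\varepsilon\le\min_r\pi(r)$. By Fact 2.1, we can fix a multiple $b\ge s$ of $d$ such that $P^b(t,T)\le\varepsilon$ for all $t\in T$ and, in every class,

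$$|\theta_q(i)-\theta(i)|\le\varepsilon,\qquad \theta(i+1)-\theta(i)\ge4\varepsilon\qquad\text{for all }q,i.\tag{1}$$

**Sorted lists.** For each state $q$, sort the words $w\in\{0,1\}^b$ by their destination $\delta^*(q,w)$. If $q$ is recurrent, use the order $0,\dots,k-1$. If $q$ is transient, put the transient destinations first. Place the sorted words at the points $0,2^{-b},\dots,1-2^{-b}$ of the circle $\mathbb R/\mathbb Z$, and let $W_q(v)$ be the word at $v$. For recurrent $q$, this gives

$$\theta_q(i)\le v<\theta_q(i+1)\quad\Longrightarrow\quad\delta^*(q,W_q(v))=i\bmod k.\tag{2}$$

**The sampler.** Read a seed block $u\in\{0,1\}^b$ as a binary fraction in $[0,1)$. In each class, let the **guess** $g(u)$ be the integer $i$ with $\theta(i)\le u<\theta(i+1)$. For a state $q$ of the class and a bit $c$, define the **outgoing carry**

$$\kappa(q,c,u):=\mathbf 1\big[u+(2c+1)\varepsilon\ge\theta_q(g(u)+1)\big].$$

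> **Algorithm 1: Decoding seed blocks $u_1,\dots,u_m$ from a state $h_0$**
>
> Set $c_0=0$. For $j=1,\dots,m$, write $(q,c)=(h_{j-1},c_{j-1})$ and do the following.
>
> 1. If $q$ is the transient state $t_i$, set $w_j=W_q(u_j-i\varepsilon)$ and $c_j=0$.
> 2. If $q$ is recurrent, set $w_j=W_q\big(u_j+(2c+1)\varepsilon\big)$ and $c_j=\kappa(q,c,u_j)$.
> 3. Set $h_j=\delta^*(q,w_j)$.

Since $\varepsilon$ is a multiple of $2^{-b}$, the map $u_j\mapsto w_j$ is a permutation of $\{0,1\}^b$ for each fixed $(q,c)$.

**Example.** For counting ones modulo $3$, we may take $b=4$ and $\varepsilon=1/16$. In units of $1/16$, the cut points $(\theta_q(1),\theta_q(2))$ for $q=0,1,2$ are $(5,10)$, $(6,11)$ and $(5,11)$. Without rotation, the seed sequence $5,5$ would fix the states $0$ and $1$, and the sequence $10,5$ would exchange them. Following the state would then be as hard as parity. Algorithm 1 rotates by $1$ or $3$ units. Now seed $1$ clears the carry, seed $3$ passes it on, and seed $5$ sets it. As we prove next, no seed negates it.

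### 3.2 Parallel evaluation

All lookups in this subsection read $O_{\mathcal A}(1)$ bits, and all depth bounds are absolute.

**Lemma 3.3.** *For a fixed recurrent $h_0$, a constant-depth circuit with $O_{\mathcal A}(m^2)$ gates computes all pairs $(h_j,c_j)$ of Algorithm 1.*

*Proof.* All the states $h_j$ lie in the class of $h_0$. Consider one step from $(q,c)$ on a seed $u$, and put $i=g(u)$ and $v=u+(2c+1)\varepsilon$. By (1),

$$\theta_q(i)\le\theta(i)+\varepsilon\le v<\theta(i+1)+3\varepsilon\le\theta(i+2)-\varepsilon\le\theta_q(i+2).$$

By (2), the next state is $i$ if $v<\theta_q(i+1)$, and $i+1$ otherwise. So the state is the guess plus the carry:

$$h_j=g(u_j)+c_j\pmod k\qquad(j\ge1).\tag{3}$$

Also by (1), any two states $q,q'$ of the class satisfy $\theta_{q'}(i+1)\le\theta_q(i+1)+2\varepsilon$. An incoming carry adds $2\varepsilon$ to $v$, so

$$\kappa(q,0,u)\le\kappa(q',1,u).\tag{4}$$

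For $c\in\{0,1\}$, define the lookups

$$a_1^c:=\kappa(h_0,c,u_1),\qquad a_j^c:=\kappa\big(g(u_{j-1})+c,\;c,\;u_j\big)\quad(j\ge2).$$

By (3), we have $c_j=a_j^{c_{j-1}}$. By (4), we have $a_j^0\le a_j^1$. Hence $c_j=a_j^0\vee(a_j^1\wedge c_{j-1})$, which is the carry recurrence of binary addition. Unrolling it from $c_0=0$ gives

$$c_j=\bigvee_{i=1}^{j}\big(a_i^0\wedge a_{i+1}^1\wedge\cdots\wedge a_j^1\big).\tag{5}$$

Formula (5) computes all the carries with $O(m^2)$ gates, and (3) then gives each state by a lookup. □

**Lemma 3.4.** *For any fixed $h_0$, a constant-depth circuit with $O_{\mathcal A}(m^3)$ gates computes all pairs $(h_j,c_j)$ of Algorithm 1.*

*Proof.* By Lemma 3.3, we may assume $h_0\in T$. Let $\tau(t_i,u):=\delta^*(t_i,W_{t_i}(u-i\varepsilon))$ be the successor of $t_i$ on the seed $u$. The words that keep $t_i$ in $T$ lie in the arc $[0,\varepsilon)$. Hence $\tau(t_i,u)\in T$ forces $u\in[i\varepsilon,(i+1)\varepsilon)$.

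These arcs are disjoint because $|T|\varepsilon\le1$. So for each $u$, at most one transient state has a transient successor. Call that successor $\sigma(u)$, and put $\sigma(u)=t_0$ if there is none. Since classes are never left, $h_j\in T$ implies $h_j=\sigma(u_j)$ for $j\ge1$. The lookups

$$\hat h_1:=\tau(h_0,u_1),\qquad \hat h_j:=\tau(\sigma(u_{j-1}),u_j)\quad(j\ge2)$$

therefore agree with $h_1,h_2,\dots$ up to and including the first recurrent state, or throughout if there is none. The carries up to that point are $0$.

For every index $e$ and recurrent state $r$, run a copy of the circuit of Lemma 3.3 from $r$ on $u_{e+1},\dots,u_m$. If $\hat h_1,\dots,\hat h_{j-1}\in T$, output $(h_j,c_j)=(\hat h_j,0)$. Otherwise, take $(h_j,c_j)$ from the unique copy with $\hat h_1,\dots,\hat h_{e-1}\in T$ and $\hat h_e=r$. Each of these conditions is an AND of lookups, and there are $O_{\mathcal A}(m)$ copies. □

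*Proof of Proposition 3.2.* Cut the seed into $m=\lfloor n/b\rfloor$ blocks $u_1,\dots,u_m$ and a tail $y$ of fewer than $b$ bits. Run Algorithm 1 from $h_0=q_0$, and put $x=w_1\cdots w_my$.

From $(h_{j-1},c_{j-1})$ and $w_j$ we can recover $u_j$, and then $(h_j,c_j)$. By induction, $x$ determines the seed. The map from the seed to $x$ is thus a bijection of $\{0,1\}^n$, so $x$ is exactly uniform.

Lemma 3.4 supplies all pairs $(h_j,c_j)$, and $h_j=\delta^*(q_0,w_1\cdots w_j)$ by construction. The block $w_j$ and the states visited while reading it are a lookup on $(h_{j-1},c_{j-1},u_j)$. The states along the tail are a lookup on $(h_m,y)$, which also covers the case $m=0$. □

*Proof of Theorem 3.1.* Apply Proposition 3.2 to a DFA for $L$, and use $n+1$ positions. Round one writes fair bits in the first $n$ positions. Round two evaluates the circuit on these bits, replaces them by $x$, and records in the last position whether the run ends in an accepting state. The policy and predictors tell the rounds apart by whether the first position is masked. The output is $(x,f_L(x))$ with $x$ uniform. □

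## 4 The Separation from DLMs without Revision

Theorem 3.1 gives a separation when combined with the following result of Zhang et al. (2026, Theorem 4.1).

**Theorem 4.1.** *Let $L$ be a binary regular language. Consider DLM families without revision that sample $\mathrm{Pair}_{L,n}$ exactly with $O(1)$ CoT positions.*

1. *If $L\in\mathsf{AC}^0$, two rounds suffice, with no CoT.*
2. *If $L\notin\mathsf{AC}^0$, every such family has worst-length round complexity $\Omega(\log n/\log\log n)$.*
3. *In all cases $O(\log n/\log\log n)$ rounds suffice, with no CoT.*

For part 1, reveal a uniform word and then compute its label. Appendix A proves the other two parts. The lower bound follows the argument of Zhang et al., and we claim no novelty for it. The upper bound keeps their use of mask patterns as memory and their last two rounds, but replaces their tree by a row of shrinking segments.

## 5 Related Work

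**Revision in DLMs.** Jiang et al. (2026) obtained the separation for parity, and Zhang et al. (2026) extended it to regular languages. From the latter we take the reduction to run sampling, the constant-length blocks, and their decoding by permutations. We also take the use of a common rank at all states, the aim of making the update monotone, and the disjoint seed sets for transient states. The carry-dependent rotation and its analysis in (3)–(5) replace their Lemmas 3.4 and 3.5.

**Sampling in constant depth.** Sampling parity pairs by choosing the states first goes back to Babai (1987) and Boppana & Lagarias (1987). Viola (2012) develops the general study of such samplers. König & Tomamichel (2026) approximately sample noisy shallow one-dimensional quantum circuits in $\mathsf{AC}^0$ by cutting them at noise events, and long uncut stretches contribute to their error. In our setting, (5) handles arbitrarily long stretches of carry propagation exactly.

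**Couplings and carries.** Driving every state of a chain by one random number is a standard coupling, and monotone updates are central to the exact sampler of Propp & Wilson (1996). Formula (5) is classical carry lookahead. See Chandra et al. (1985) for constant-depth circuits for addition and related prefix problems.

## 6 Conclusion

Two-round sampling of regular input–output pairs with revision follows from Markov chain convergence and the circuit for binary addition. Convergence makes the sorted lists within a class nearly agree. A small rotation then turns the remaining disagreement into a monotone carry. The automaton affects the size of the lookup tables, but not the depth of the sampler.

## A Round Bounds without Revision

This appendix completes the proof of Theorem 4.1 and is not used in Section 3. Let $\mathcal A$ be the minimal DFA for $L$, and call $\delta^*(\cdot,w):Q\to Q$ the **map of** the word $w$.

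### A.1 Lower bound

We use two classical results.

- If $L\notin\mathsf{AC}^0$, then for some $\ell\ge1$ the maps of the words of length $\ell$ include a nontrivial group under composition (Barrington et al., 1992).
- For a fixed prime $p$, polynomial-size circuits deciding whether $p$ divides the number of ones $|z|_1$ of $z\in\{0,1\}^m$ have depth $\Omega(\log m/\log\log m)$ (Håstad, 1986; Smolensky, 1987).

*Proof of Theorem 4.1(2).* **From sampling to recognition.** Consider the sampler at length $n$, with $N=n+O(1)$ positions and $D_n$ rounds. If a round selects nothing, so do all later rounds. We may therefore assume $D_n\le N$.

A final sequence $y\in\{0,1\}^N$ can arise from only one execution: start from $\mathtt M^N$ and repeatedly copy the bits of $y$ into the positions that the policy selects. Thus $y$ has positive probability exactly when this replay fills every position and every copied bit is a possible output of its predictor. The latter test is an OR over the polynomially many random strings of that predictor. The replay and its tests form a polynomial-size circuit of depth $O(D_n)$.

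By exactness, $x\in L$ if and only if $(x,1)$ has positive probability together with some CoT string. An OR over the $O(1)$ CoT strings computes $f_L$ at length $n$ in polynomial size and depth $O(D_n)$.

**From recognition to counting.** In the group given by the first result, let $e$ be the identity and let $\gamma$ have prime order $p$. Let $v_0,v_1\in\{0,1\}^\ell$ have maps $e,\gamma$. Since $\gamma\circ e=\gamma\ne e$, some state $s$ in the image of $e$ has $\gamma(s)\ne s$. By minimality, some word $\alpha$ leads from $q_0$ to $s$, and some word $\omega$ is accepted from exactly one of $s$ and $\gamma(s)$. Hence there is a nonconstant $\varphi:\mathbb Z_p\to\{0,1\}$ such that

$$f_L(\alpha\,v_{z_1}\cdots v_{z_m}\,\omega)=\varphi(|z|_1)\qquad\text{for all }m\text{ and }z\in\{0,1\}^m.$$

As $p$ is prime, $\varphi$ has no nonzero period. So $p$ divides $|z|_1$ exactly when $\varphi(|z|_1+i)=\varphi(i)$ for all $0\le i<p$. Appending $1^i0^{p-1-i}$ to $z$, we can test this with $p$ parallel evaluations of $f_L$ at length $n'=|\alpha\omega|+\ell(m+p-1)$.

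The second result now gives $D_{n'}=\Omega(\log m/\log\log m)$. For large $n$, the largest $m$ with $n'\le n$ is $\Theta(n)$, and the bound follows. □

### A.2 Upper bound

*Proof of Theorem 4.1(3).* Finitely many lengths can be handled as in part 1, so let $n$ be large.

**Layout.** Put $K=\max\{2,|Q|^{|Q|}\}$, and give the maps $Q\to Q$ distinct numbers in $\{1,\dots,K\}$. A **slot** consists of $K$ consecutive positions. It **stores** map number $i$ if its $i$th position is its only mask.

Let $\beta=\lceil\sqrt{\log_2 n}\,\rceil$, and let $H$ be the largest integer with $K(1+\beta+\dots+\beta^{H-1})<n$. Then $H=O(\log n/\log\log n)$. Divide the $n$ word positions into consecutive segments $I_0,\dots,I_H$, where $I_t$ consists of $\beta^{H-t}$ slots for $t\ge1$. Maximality of $H$ gives $|I_0|\le K\beta^H$. Write $x^{(t)}$ for the eventual content of $I_t$.

**Rounds.** In the first $H$ rounds, every selected position receives a fair bit. After round $t$, the following invariant holds:

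- The segments before $I_t$ are fully revealed, and all positions after $I_t$ are masked.
- The slots of $I_t$ store maps whose composition, applied from left to right, is the map of $x^{(0)}\cdots x^{(t-2)}$. For $t=1$ this word is empty.

Round one reveals $I_0$ and stores the identity in each slot of $I_1$.

For round $t+1\le H$, list the maps stored in $I_t$, followed by the maps of the letters of $x^{(t-1)}$. The list composes to the map of $x^{(0)}\cdots x^{(t-1)}$ and has at most $2K\beta^{H-t+1}$ entries. Cut it into $\beta^{H-t-1}$ consecutive groups of at most $2K\beta^2=O(\log n)$ entries. The policy composes each group by a lookup and stores the results in the slots of $I_{t+1}$. In the same round, it reveals the rest of $I_t$. This preserves the invariant.

**Last two rounds.** After round $H$, exactly one word position is masked. Let $\psi(a)$ be the value of $f_L$ when that position is filled with $a$. By the invariant, $\psi$ is given by a lookup on $I_{H-1}\cup I_H$. Round $H+1$ writes the label $Y=\psi(U)$ for a private fair bit $U$. Round $H+2$ fills the last position with a uniform element of $\psi^{-1}(Y)$.

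Conditioned on the first $H$ rounds, the last bit and the label have the law of $(U,\psi(U))$. All other word positions received fresh fair bits, so the output has law $\mathrm{Pair}_{L,n}$.

Finally, the round number is determined by the last segment containing a revealed bit and by whether the label is masked. A single $\mathsf{AC}^0$ circuit can therefore evaluate the rules of all $H+2$ rounds in parallel and select the right one. □
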